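\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\nb}{\mathcal{N}}

\begin{document}

\begin{center}
{\Large\textbf{Relative Variance and Computational Cost for Duplication Attachment Network Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the cost of estimating the likelihood of a network of $t$ vertices under the duplication attachment (DA) model. Wang, Jasra \& De Iorio (2014) state that a sequential Monte Carlo (SMC) estimate has relative variance polynomial in $t$. We show that, under their assumptions, the relative variance with $N$ particles can be as large as $t^{(1/3-o(1))t}/N$. No other method can restore the claim in general: at maximum degree $\Delta\geq16$, the best approximation factor attainable in polynomial time is $\exp\{\Theta(t(\Delta+\log t))\}$, unless $\mathrm{P}=\mathrm{NP}$. We then construct an unbiased estimate with relative variance at most $1/N$, for every network and parameter and without assumptions. Its cost is polynomial on connected networks of bounded degree and treewidth. On networks generated by the model with any interior parameter, its cost is $N\exp(t^{1-\varepsilon})$ with high probability, for some $\varepsilon>0$. Under the randomized exponential time hypothesis, the worst case requires time $2^{\Omega(t)}$.
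\end{abstract}

\section{Introduction}

Protein interaction networks are often described by growth models, in which a new protein arises as an imperfect copy of an old one. Usually only the final network $G$ is observed. The likelihood $L_\theta(G)$ is therefore a sum over the possible orders of arrival, and evaluating this sum is the main obstacle to inference.

For the DA model, Wiuf et al.~(2006) give a recursion which visits up to $2^t$ subgraphs, together with an importance sampling (IS) approximation. Wang, Jasra \& De Iorio (2014), henceforth WJD, add resampling. Their main result (Proposition 3.1 and Remark 3.1 of the arXiv version) bounds the relative variance of the resulting SMC estimate by a polynomial in the number of removed vertices. SMC has since been used for other growth models by Jasra et al.~(2015) and Bloem-Reddy \& Orbanz (2018), and exact methods exist for the history of some random trees (Crane \& Xu, 2021). We know of no other guarantee for the DA likelihood which improves on the exponential cost of the recursion.

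There is related work on the limits of such computations. Zhu \& Lu (2026) and Golowich et al.~(2026) give upper and lower bounds for SMC on abstract path spaces. Arenas et al.~(2026) prove that several kinds of vertex orderings are \#P-hard to count exactly. For a different growth model, Severini \& Weisstein (2026) use an $\mathcal O(t2^t)$ recursion, leave its complexity open, and suggest that bounded pathwidth should help.

This article makes three contributions.
\begin{enumerate}
\item The bound of WJD is false, even for a perfect matching. We give the correct worst-case dependence on their constants, up to a factor in the exponent (Proposition \ref{p:smc}).
\item We determine how well any polynomial-time method can approximate the likelihood, again up to a factor in the exponent (Proposition \ref{p:hard}). Parameter estimation is hard as well (Proposition \ref{p:post}).
\item We give an estimate whose relative variance does not grow with $t$ and needs no assumptions (Proposition \ref{p:est}). Its cost is controlled by a treewidth, which we bound for networks drawn from the model (Proposition \ref{p:width}).
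\end{enumerate}

Section \ref{s:model} sets up the model and its likelihood. The methods and results are in Section \ref{s:comp}, and Section \ref{s:ill} evaluates the bounds in examples. Section \ref{s:sum} closes with open questions. All the propositions are proved in the appendix.

\section{Modelling and Likelihood}\label{s:model}

\subsection{Model}

Graphs are simple and undirected. We write $\nb(v)$ for the neighbours of $v$, $\nb[v]=\nb(v)\cup\{v\}$ and $d(v)=|\nb(v)|$. Let $\theta=(\pi,p,q,r)\in[0,1]^4$. At each step a new vertex chooses a uniform \emph{parent} $u$. With probability $\pi$, it links to each neighbour of $u$ with probability $p$ and to $u$ with probability $q$, all independently. Otherwise it links only to $u$, with probability $r$.

Say that $u\ne v$ \emph{dominates} $v$ if $\nb(v)\subseteq\nb[u]$. A dominated vertex is \emph{removable}, and a graph without one is \emph{irreducible}. A \emph{history} of $G$ is a sequence of removals ending at an irreducible graph, the \emph{seed}. Read backwards, it is a sequence of births.

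All seeds of $G$ are isomorphic. Indeed domination is transitive, so two removable vertices can either be removed in both orders or are exchanged by an automorphism, and induction applies. We write $t_0$ for the size of the seed and $n=t-t_0$.

\subsection{Likelihood Computation}

Let $v$ be a vertex of a graph $H$, and let $e_u=\mathbb I\{u\in\nb(v)\}$. With $0^0=1$, put
\begin{equation}\label{e:om}
\Omega(H,v)=\sum_{u\text{ dominates }v}\Big[\pi p^{d(v)-e_u}(1-p)^{d(u)-d(v)}q^{e_u}(1-q)^{1-e_u}+(1-\pi)\mathbb I\{d(v)=e_u\}r^{e_u}(1-r)^{1-e_u}\Big].
\end{equation}
If $H$ has $k$ vertices, the transition probability from $H-v$ to $H$ is $\Omega(H,v)/(k-1)$. For a sequence of removals $x$, let $W(x)$ be the product of the corresponding factors $\Omega$. The recursion of Wiuf et al.~(2006) unfolds to
$$
L_\theta(G)=\frac{t_0!\,(t_0-1)!}{t!\,(t-1)!}\,Z(G),\qquad Z(G)=\sum_{\text{histories }x}W(x).
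$$
We work with $Z=Z(G)$. The relative variance of an unbiased estimate $\hat Z$ is $\E[(\hat Z/Z-1)^2]$.

If $v$ is isolated, every other vertex is a possible parent, and
\begin{equation}\label{e:iso}
\Omega(H,v)=\sum_{u\neq v}\phi(d(u)),\qquad \phi(d)=\pi(1-q)(1-p)^d+(1-\pi)(1-r).
\end{equation}
Removing a dominated vertex which is not isolated preserves the number of components. Hence every history has the same number $c$ of isolated births, and $c$ is less than the number of components of $G$.

\section{Computational Methods}\label{s:comp}

Our lower bounds use the following condition, which includes the parameter values simulated by WJD.
\begin{itemize}
\item[(\textbf{B})] $\pi>0$, $0<p<1$ and $0<q<1$.
\end{itemize}

\subsection{Sequential Monte Carlo}

Let $\mathsf q(v|x)$ be a proposal which is positive on the removable vertices of $G-x$, and set $w(xv)=\Omega(G-x,v)/\mathsf q(v|x)$. The algorithm starts from $N$ empty sequences. At step $k=1,\dots,n$ it extends each particle using $\mathsf q$, obtaining $X_k^1,\dots,X_k^N$, and resamples multinomially with weights $w(X_k^i)$. The estimate is
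$$
Z^N=\prod_{k=1}^n\frac1N\sum_{i=1}^Nw(X_k^i).
$$
The assumption of WJD is as follows.
\begin{itemize}
\item[(\textbf{A1})] At each step $k$, the ratio of any two possible weights is at most $\xi$, and the ratio of any two positive proposal probabilities is at most $\xi_k$.
\end{itemize}
They state that the relative variance is at most $4\xi\sum_k\xi_k/N$ whenever $N>\xi\sum_k\xi_k$.

Let the \emph{comb} on $t=3m$ vertices be a path on $2m$ vertices with a leaf attached to each of its first $m$ vertices.

\begin{prop}\label{p:smc}
\textup{(i)} Assume \textup{(A1)}. For every $N\geq1$,
$$
\E\big[(Z^N/Z-1)^2\big]\le\prod_{j=1}^n\Big(1+\frac{\xi^j-1}{N}\Big)-1 .
$$
\textup{(ii)} Assume \textup{(B)}. Let $G$ be a perfect matching with $4\mid t$, and put $a=1/4$; or let $G$ be the comb, and put $a=1/3$. There is $C=C(\theta)$ such that, for every proposal and every $N\ge2$,
$$
\E\big[(Z^N/Z-1)^2\big]\ge \frac{t^{at}e^{-Ct}}{N}-1 .
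$$
With the uniform proposal, both networks satisfy \textup{(A1)} with $\xi\le Ct$ and $\xi_k\le t$.
\end{prop}

\begin{rem}
Taking $N=t^4$ in (ii) contradicts the bound of WJD. In the matching every order of removal is feasible, so it does not matter whether (A1) ranges over feasible sequences or over all of them. Together, (i) and (ii) show that the worst-case number of particles needed under (A1) is $\xi^{\Theta(n)}$. The proof in WJD compares the transition kernels started from two different paths. These kernels have disjoint supports, and an inequality valid on one support is summed over the whole space.
\end{rem}

\subsection{Limits on All Methods}

One might hope to recover a polynomial bound with MCMC moves or a different sequence of targets. The next result excludes this. NP-hardness is under Turing reductions. The randomized exponential time hypothesis (rETH) states that, for some $\varepsilon>0$, no bounded-error algorithm solves 3-SAT on $m$ variables in time $\mathcal O(2^{\varepsilon m})$.

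\begin{prop}\label{p:hard}
Fix a rational $\theta$ satisfying \textup{(B)}. There are $\eta,C>0$ with the following properties.
\begin{enumerate}
\item[\textup{(i)}] Let $\Delta=\Delta(t)\in[16,t]$ be computable in polynomial time. On connected networks of maximum degree at most $\Delta$, it is NP-hard to approximate $L_\theta(G)$ within a factor $\exp\{\eta t(\Delta+\log t)\}$. The factor $\exp\{Ct(\Delta+\log t)\}$ is attainable in polynomial time.
\item[\textup{(ii)}] On connected networks with $t_0=1$, it is NP-hard to approximate $L_\theta(G)$ within a factor $\exp(\eta t^2)$.
\item[\textup{(iii)}] Under rETH, no algorithm running in time $\mathcal O(2^{\eta t})$ approximates $L_\theta(G)$ within a factor $2$ with probability $3/4$, even on connected networks with $t_0=1$.
\end{enumerate}
\end{prop}

\begin{rem}
If an unbiased estimate has relative variance at most $V\geq 1$, then the average of $\lceil16V\rceil$ copies is within a factor $2$ with probability $3/4$. So no estimate has both polynomial cost and polynomial relative variance, unless $\mathrm{NP}=\mathrm{RP}$. Under rETH, the product of the worst-case cost and $V$ must be exponential, as is the cost of the exact recursion.
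\end{rem}

\subsection{An Estimate with Bounded Relative Variance}\label{s:est}

Any improvement must therefore use the structure of the network. Let $G^6$ join the pairs of vertices at distance at most $6$ in $G$, and let $\kappa=\kappa(G)$ be its treewidth. Costs in this subsection count arithmetic operations and random draws.

\begin{prop}\label{p:est}
For every $\theta\in[0,1]^4$, every network $G$ and every $N\ge1$, there is a non-negative unbiased estimate $\hat L$ of $L_\theta(G)$ such that
$$
\E\big[(\hat L-L_\theta(G))^2\big]\le \frac{L_\theta(G)^2}{N}
\qquad\text{at cost}\qquad N\,t^{\mathcal O(1+\kappa+\min\{c,\sqrt t\})}.
$$
The implied constant is absolute. If $c\le\sqrt t$, in particular if $G$ is connected, the estimate is exact.
\end{prop}

The weight of a non-isolated birth depends only on a ball of radius three, so these weights can be summed along a tree decomposition. Kangas et al.~(2016) use treewidth similarly to count linear extensions. The difficulty is \eqref{e:iso}, which couples every isolated birth to the whole network. We deal with it in three steps.
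\begin{enumerate}
\item Replace each sum \eqref{e:iso}, except the first, by an upper bound on a grid of mesh about $\phi(0)\sqrt t$. Along any history, these bounds change only $\mathcal O(\sqrt t)$ times.
\item Enumerate the change points, and sample from the modified weights by dynamic programming.
\item Correct by IS. A rearrangement of histories shows that the importance weights are at most $t^{\mathcal O(\sqrt t)}$ times their mean.
\end{enumerate}

\begin{rem}
Replacing each vertex in a tree decomposition of $G$ by its ball of radius three gives $\kappa+1\le(\mathrm{tw}(G)+1)(\Delta+1)^3$. Hence the cost is polynomial when the degree, the treewidth and the number of components are bounded. Since $\kappa<t$, Proposition \ref{p:hard}(iii) shows that under rETH the dependence on $\kappa$ is optimal, up to a factor $\mathcal O(\log t)$ in the exponent.
\end{rem}

We next bound $\kappa$ for data from the model. Define
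$$
\gamma=\gamma(\pi,p)=\pi\inf_{0<\lambda\le1}\,(\lambda p+p^\lambda).
$$

\begin{prop}\label{p:width}
Let $G_t$ be generated by the DA model with any parameter $(\pi,p,q,r)$, from any fixed non-empty initial graph. For all $\delta,K>0$, with probability $1-\mathcal O(t^{-K})$,
$$
\kappa(G_t)\le t^{\gamma+\delta}.
$$
Consequently, with the same probability, the estimate of Proposition \ref{p:est} costs at most
$$
N\exp\big(t^{\max\{\gamma,1/2\}+\delta}\big),
$$
simultaneously for all the parameter values at which the likelihood is evaluated. If $G_t$ is connected, the exact likelihood costs at most $\exp(t^{\gamma+\delta})$.
\end{prop}

\begin{rem}
Let $p^*\approx0.567$ solve $pe^p=1$. By convexity in $\lambda$, we have $\gamma=2\pi p$ for $p\le1/e$, $\gamma<\pi$ for $p<p^*$ and $\pi>0$, and $\gamma=\pi$ for $p\geq p^*$. Thus $\gamma<1$ whenever $\pi<1$ or $p<p^*$. These thresholds, and the use of fractional moments of degrees, are familiar from the work of Hermann \& Pfaffelhuber (2016, 2019) on isolated vertices of the partial duplication graph.
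\end{rem}

\subsection{Parameter Estimation}

As $\hat L$ is non-negative and unbiased, it can replace the SMC estimate in the particle marginal Metropolis--Hastings algorithm without changing the target posterior (Andrieu \& Roberts, 2009; Andrieu et al., 2010). The choice $N=1$ already bounds the relative variance by one, uniformly in $\theta$. For general networks, however, inference is hard even if one avoids evaluating the likelihood.

\begin{prop}\label{p:post}
Fix rational $\pi>0$, $q\in(0,1)$ and $r$, and give $p$ the uniform prior. For some $\eta>0$, it is NP-hard to compute either the maximum likelihood estimate or the posterior mean of $p$ to within an additive error $\eta$.
\end{prop}

\section{Illustrations}\label{s:ill}

The comb separates the two methods. SMC needs at least $t^{(1/3-o(1))t}$ particles to have bounded relative variance, whatever the proposal. Proposition \ref{p:est} gives the exact likelihood in polynomial time.

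For data from the model, the cost per unit of $N$ is at most $\exp(t^{b+o(1)})$, with $b=\max\{\gamma,1/2\}$ as below. These values are calculated from Proposition \ref{p:width}; we report no simulations.
\begin{center}
\begin{tabular}{c|ccccc}
$(\pi,p)$ & $(0.5,0.66)$ & $(0.8,0.66)$ & $(1,0.25)$ & $(1,0.35)$ & $(1,0.66)$\\\hline
$b$ & $0.5$ & $0.8$ & $0.5$ & $0.7$ & $1$
\end{tabular}
\end{center}
The last column is the setting simulated by WJD. There the bound gives no gain over the exact recursion.

\section{Summary}\label{s:sum}

Polynomial relative variance at polynomial cost fails for the SMC estimate of the DA likelihood, and fails for every estimate unless $\mathrm{NP}=\mathrm{RP}$. Bounded relative variance is nevertheless available without assumptions. Its cost is polynomial on connected networks of bounded degree and treewidth, and subexponential on typical networks whenever $\pi<1$ or $p<p^*$.

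We do not know whether typical networks admit polynomial cost, nor whether they admit subexponential cost when $\pi=1$ and $p^*\le p<1$. The constants in our exponents have not been optimized, and a practical implementation would need further work.

\appendix

\section{Relative Variance of SMC}

\begin{proof}[Proof of Proposition \ref{p:smc}]
We use the second-moment recursion of C\'erou et al.~(2011). For functions of removal sequences of length $k$, put $\Gamma_k(f)=\sum_xW(x)f(x)$ and $Qf(x)=\sum_v\Omega(G-x,v)f(xv)$. Let $h_k(x)=Z(G-x)$, so that $h_n=1$, $Qh_k=h_{k-1}$ and $h_0=Z$. Define $\Gamma_0^N=\Gamma_0$ and
$$
\Gamma_k^N(f)=\Gamma_{k-1}^N(1)\,\frac1N\sum_{i=1}^Nw(X_k^i)f(X_k^i),\qquad I_k(f,g)=\E[\Gamma_k^N(f)\Gamma_k^N(g)].
$$
Given the previous step, the $X_k^i$ are i.i.d. Hence $\E Z^N=Z$, and separating diagonal from off-diagonal terms gives
\begin{equation}\label{e:rec}
I_k(f,g)=\Big(1-\frac1N\Big)I_{k-1}(Qf,Qg)+\frac1NI_{k-1}\big(1,Q(wfg)\big).
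\end{equation}

(i) The function $wh_k$ is at most the product of the largest weights at steps $k,\dots,n$, and $h_{k-1}$ is at least the product of the smallest. So $Q(wh_k^2)\le\xi^{n-k+1}(\min h_{k-1})h_{k-1}$. By \eqref{e:rec},
$$
I_k(h_k,h_k)\le\Big(1+\frac{\xi^{n-k+1}-1}N\Big)I_{k-1}(h_{k-1},h_{k-1}).
$$
Iterating from $I_n(h_n,h_n)=\E[(Z^N)^2]$ proves the claim.

(ii) By Cauchy--Schwarz, $Q(wh_{m+1}^2)\ge h_m^2$ for every proposal. Keep only the second term of \eqref{e:rec} at step $m+1$, and only the first at all other steps. For $m<n$ and $N\ge2$, this gives
\begin{equation}\label{e:low}
\E[(Z^N)^2]\ge\frac{2^{-n}}{N}\,\Gamma_m(1)\,\Gamma_m(h_m^2).
\end{equation}

\emph{Matching.} Let $t=2m$ and $\alpha=\min\{\pi q,\phi(1)\}>0$. A matched vertex has $\Omega\in[\alpha,1]$. An isolated vertex among $k$ vertices has $\Omega\in[\alpha(k-1),k-1]$. A history has $m-1$ isolated removals, so $Z\le t!\,t^m\le(2m)^{3m}$. Removing both ends of $m/2$ fixed edges, in any order, shows that $\Gamma_m(1)\ge m!\,\alpha^mm^{m/2}$. Removing one end of every edge leaves $m$ isolated vertices, so
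$$
\Gamma_m(h_m^2)\ge m!\,\alpha^m\big(m!\,(m-1)!\,\alpha^{m}\big)^2 .
$$
Thus $\Gamma_m(1)\Gamma_m(h_m^2)/Z^2\ge m^{m/2}e^{-\mathcal O(m)}$.

\emph{Comb.} The removable vertices of a subtree are its leaves, and each has $\Omega\in[\alpha,3]$, now with $\alpha=\pi q(1-p)^2$. List the seed vertex last. A history is determined by the order of the $m$ attached leaves, the order of the path vertices, and their interleaving. Path vertices are removed from the ends of the path, so $Z\le3^{3m}\,m!\,2^{2m}2^{3m}$. Removing the attached leaves first gives $\Gamma_m(1)\ge\alpha^mm!$. Removing the last $m$ path vertices first gives $\Gamma_m(h_m^2)\ge\alpha^m(\alpha^{2m}m!)^2$. Thus $\Gamma_m(1)\Gamma_m(h_m^2)/Z^2\ge m!\,e^{-\mathcal O(m)}$.

Both lower bounds now follow from \eqref{e:low}. With the uniform proposal, $w$ is $\Omega$ times the number of removable vertices. That number is constant at each step for the matching, and lies in $[1,t]$ for the comb. This gives the stated $\xi$ and $\xi_k$.
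\end{proof}

\section{Hardness Results}

Let $F$ be a graph on $\{1,\dots,m\}$ with maximum degree at most $3$ and at least one edge. Let $\beta$ be the size of its smallest vertex cover. We use two published facts.
\begin{itemize}
\item For some $\varepsilon_0>0$, it is NP-hard to estimate $\beta$ to within $\varepsilon_0m$ (Alimonti \& Kann, 2000; Chleb\'ik \& Chleb\'ikov\'a, 2006).
\item Under rETH, for some $\varepsilon_1>0$, no bounded-error algorithm computes $\beta$ in time $\mathcal O(2^{\varepsilon_1m})$ (Impagliazzo et al., 2001; Johnson \& Szegedy, 1999).
\end{itemize}

\begin{lem}\label{l:red}
Let $R\geq1$ and $0\le D\le M:=Rm$ be integers. In time polynomial in $M$ one can construct a connected network $G$, of maximum degree at most $16+2D$, whose size $t\in[3M,80M]$ does not depend on $D$, such that under \textup{(B)}
$$
e^{-2M}\alpha^n\le \frac{Z(G)}{M^M\,(p(1-p))^{DM}\,\big((1-p)^D/R\big)^{R\beta}}\le2^M6^n,
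$$
where $\alpha=\pi(1-q)(p(1-p))^{16}$.
\end{lem}

\begin{proof}
\emph{Jobs.} We first define a scheduling problem. Each job has one or two \emph{options}, which are sets of jobs. It may be performed once all the jobs of one of its options have been performed.

There is a chain of jobs, consisting of $R$ rounds followed by $b_1,\dots,b_M$. Round $j$ consists of $g_{j1},\dots,g_{jm}$ followed by one job $y_{je}$ for each edge $e$ of $F$. Outside the chain there are $M$ jobs $x_{ji}$, with the single option $\{g_{ji}\}$. For $e=\{i,i'\}$, the job $y_{je}$ has two options: its predecessor in the chain together with $x_{ji}$, or its predecessor together with $x_{ji'}$. Every other chain job has a single option, consisting of its predecessor if it has one.

Let $J$ be the graph joining each job to the members of its options. It is connected and has maximum degree at most $4$. There are at most $9M/2$ jobs and $6M$ options.

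\emph{The network.} Start from $J$ and proceed as follows.
\begin{enumerate}
\item For each job $v$, add two vertices $a_v,a_v'$, both joined to $v$.
\item For each option $o$ of $v$, add a vertex $u_o$. Join it to $a_v$, $a_v'$ and all the $J$-neighbours of $v$ outside $o$.
\item Join $u_o$ to $u_{o'}$ whenever $o,o'$ are options of jobs adjacent in $J$.
\item Put each vertex added in steps 1 and 2 on its own $5$-cycle, using four new vertices.
\item Take a $D$-regular bipartite graph between the $M$ jobs $x_{ji}$ and the $M$ jobs $b_l$. For each of its edges $\{x,b\}$, join $u_x$ to both $b$ and $u_b$. Here $u_x,u_b$ are the vertices of the unique options of $x,b$.
\end{enumerate}
Before step 5 all degrees are at most $16$, and step 5 adds at most $2D$. Also $t\le9M/2+5(9M+6M)<80M$. Call the vertices which are not jobs the \emph{frame}.

\emph{Histories.} No frame vertex is ever removable. It has a neighbour of degree two on its $5$-cycle, so a dominator would lie on that cycle, and no vertex of an induced $5$-cycle dominates another.

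A dominator of a job $v$ must be a common neighbour of the non-adjacent vertices $a_v,a_v'$. It is therefore $u_o$ for an option $o$ of $v$. By construction, $u_o$ is adjacent to every neighbour of $v$ except the members of $o$. So $u_o$ dominates $v$ exactly when all of $o$ has been removed. The histories are thus exactly the complete schedules, and $n$ is the number of jobs.

By \eqref{e:om}, the weight of a removal lies in $[\alpha,2]$, apart from a factor due to step 5. That factor is $p^D$ for a job $b_l$. For a job $x=x_{ji}$ it is $(1-p)^{D+s}$, where $s$ is the number of jobs $b_l$ adjacent to $u_x$ that are still present. For the other jobs it is $1$.

\emph{Upper bound.} Call $x_{ji}$ \emph{early} if it is removed before the last job of round $j$; then $s=D$. The early jobs of a round form a vertex cover of $F$, and are removed during that round. Fix the set of early jobs, with $k_j$ in round $j$ and $k=\sum_jk_j\ge R\beta$ in total. A history is determined by the order of the early jobs, the order of the other $x_{ji}$, and the interleaving of these two sequences with the chain. So there are at most
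$$
3^n\,(M-k)!\prod_jk_j!\le3^nM^{M-k}m^k=3^nM^MR^{-k}
$$
such histories. Each has weight at most $2^n(p(1-p))^{DM}(1-p)^{Dk}$. Summing over the at most $2^M$ sets gives the upper bound.

\emph{Lower bound.} In each round, remove the $g_{ji}$, then the $x_{ji}$ of a fixed minimum cover in any order, then the $y_{je}$. Next remove the $b_l$, and then the remaining $x_{ji}$ in any order. Since $k!\ge a^ke^{-a}$ for all $a>0$, the number of these histories is
$$
(\beta!)^R(M-R\beta)!\ge e^{-2M}M^MR^{-R\beta}.
$$
Each has weight at least $\alpha^n(p(1-p))^{DM}(1-p)^{DR\beta}$.
\end{proof}

\begin{lem}\label{l:one}
For $G$ as in Lemma \ref{l:red}, one can construct in polynomial time connected networks $G^+$ and $H$, each with at most $t+3$ vertices and a one-vertex seed, such that $Z(G^+)=(p^2(1-p))^nZ(G)Z(H)$.
\end{lem}

\begin{proof}
Choose two distinct frame vertices $s_1,s_2$ of degree two. Form $G^+$ by adding pairwise non-adjacent vertices $z_0,z_1,z_2$. Join $z_0$ to the frame and, for $i=1,2$, join $z_i$ to every vertex of $G$ except $s_i$. Let $H$ be $G^+$ without the jobs.

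Suppose that the frame, the new vertices and at least one job are present. Every old vertex has at least two new neighbours, so no new vertex dominates it. Every old vertex misses at least two other frame vertices, whereas a new vertex misses at most one. So no old vertex dominates a new one. For $i=1,2$, the vertex $z_i$ does not dominate another new vertex, because it misses $s_i$. Finally $z_0$ does not dominate $z_1$ or $z_2$, because it misses the jobs.

Each $u_o$ is adjacent to $z_0,z_1,z_2$, and each job to $z_1,z_2$. Hence the jobs are removable in the same orders as in $G$, with each weight multiplied by $p^2(1-p)$, and every history passes through $H$. This proves the identity. In $H$ the vertex $z_0$ dominates $z_1$ and $z_2$, and after their removal it dominates every other vertex. So the seed is a single vertex.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:hard}]
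Put $\rho=-\log(1-p)$. By Lemma \ref{l:red},
\begin{equation}\label{e:log}
\log Z(G)=M\log M+DM\log(p(1-p))-R\beta\,(\log R+D\rho)+\mathcal O(M),
\end{equation}
where the implied constant depends only on $\theta$.

(i) Take $R=m$ and $D=\min\{M,\lfloor(\Delta(t)-16)/2\rfloor\}$. Then $\Delta\le80(D+1)$ and $\log t=\mathcal O(\log m)$. By \eqref{e:log}, an approximation with the stated factor gives $\beta$ to within $\mathcal O(\eta m)+\mathcal O(m/\log m)$. For small $\eta$ and large $m$, this is below $\varepsilon_0m$.

For the positive statement, under (B) every removal has $\Omega\in[\alpha_0^{\Delta+1},t]$ for some $\alpha_0(\theta)>0$, and there are at most $t^t$ histories. So the weight of any single history approximates $Z$ within the stated factor.

(ii) Take $R=m$ and $D=M$. By Lemma \ref{l:one}, approximations of $Z(G^+)$ and $Z(H)$ give $\log Z(G)$ to within $\mathcal O(\eta M^2)$. By \eqref{e:log}, they give $\beta$ to within $\mathcal O(\eta m)+\mathcal O(1)$.

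(iii) Take $D=M$, and let $R$ be a large constant. Changing $\beta$ by one changes the main term of \eqref{e:log} by at least $R\rho M$, which exceeds twice the sum of the error term and $\log4$. So factor-$2$ approximations of $Z(G^+)$ and $Z(H)$ determine $\beta$, and taking medians makes both reliable. Since $t\le80Rm$, this contradicts rETH for small $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:post}]
Take $R=m$ and $D=M$, and put $f(p)=\log p+(1+\beta/m)\log(1-p)$. By Lemma \ref{l:red}, there is $A$, not depending on $p$, such that $\log Z\le A+M^2f(p)+\mathcal O(M)$ uniformly on $(0,1)$. The matching lower bound holds uniformly on $[1/4,3/4]$. At $p\in\{0,1\}$ the likelihood is zero.

We have $f''\le-1$, and $f$ is maximal at $p_0=1/(2+\beta/m)\in[1/3,1/2]$. Thus, for fixed $\varepsilon>0$, the likelihood at any $p$ with $|p-p_0|>\varepsilon$ is smaller by a factor $\exp\{-\varepsilon^2M^2/2+\mathcal O(M)\}$ than at any point within $1/M$ of $p_0$. So the maximum likelihood estimate and the posterior mean are both $p_0+o(1)$. An error $\eta$ in either gives $\beta=m(1/p_0-2)$ to within $\mathcal O(\eta m)+o(m)$.
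\end{proof}

\section{The Estimate of Section \ref{s:est}}

In this appendix histories are read in order of birth. If $c>0$ and $\phi(0)=0$ then $Z=0$, so we assume $\phi(0)>0$ whenever $c>0$. Let $z_1,\dots,z_c$ be the isolated births of a history $x$. Put $\psi=\phi/\phi(0)$, a non-increasing function with values in $[0,1]$. Let $s_i=\sum_u\psi(d(u))$, computed in the graph present just before $z_i$ is born. Then
$$
W(x)=A(x)\prod_{i=1}^cs_i,
$$
where $A(x)$ is $\phi(0)^c$ times the product of the weights of the non-isolated births.

\begin{lem}\label{l:shift}
For every integer $1\le b<c$,
$$
\sum_xA(x)\,s_1\prod_{i=2}^c(s_i+b)\le(2t^2)^b\,Z .
$$
\end{lem}

\begin{proof}
Form $x'$ from $x$ by moving $z_{c-b+1},\dots,z_c$ to the positions immediately after $z_1$. A moved vertex is adjacent to no vertex which preceded it in $x$. So, at the birth of an unmoved vertex, the graph in $x'$ is the graph in $x$ together with some isolated vertices. Such vertices cannot dominate a non-isolated vertex. Hence $x'$ is a history and $A(x')=A(x)$.

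In $x'$ the factor of $z_1$ is unchanged, and for $2\le i\le c-b$ the factor of $z_i$ is $s_i+b$. A moved vertex has a factor of at least $1$, since $z_1$ is still isolated at its birth. As $s_i+b\le2t$, the summand for $x$ is at most $(2t)^bW(x')$. Finally, $x$ is determined by $x'$ and the $b$ original positions, so each $x'$ arises at most $t^b$ times.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:est}]
Assume $n\ge1$, since otherwise $Z=1$.

\emph{Step 1: labels.} Consider labellings $\tau:V(G)\to\{0,\dots,T\}$ with exactly $t_0$ zeros, where $t^2\le T\le t^2+t$. Number the vertices. Those labelled zero are present initially, and the others are born in lexicographic order of $(\tau(v),v)$. If every birth is of a removable vertex, this is a history, because all histories have length $n$.

Suppose that the vertex numbers in the birth order of a history $x$ have $j$ descents. As in Stanley (1972), $x$ then arises from
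$$
\mu_T(x)=\binom{T+n-1-j}{n}
$$
labellings. This is a polynomial in $T$ whose $n$th difference equals $1$. Also, for any two histories,
\begin{equation}\label{e:mu}
\frac{\mu_T(x)}{\mu_T(x')}\le\Big(1+\frac{n-1}{T-n+1}\Big)^n\le e .
\end{equation}

\emph{Step 2: dynamic programming.} Call a function of $\tau$ \emph{local} if it depends only on the labels in one ball of radius three in $G$. Whether $v$ is isolated at birth is local. So is the weight \eqref{e:om} of a non-isolated birth of $v$, because the possible parents are within distance two of $v$. This weight vanishes if $v$ is not removable. Once the label of a vertex $z$ is fixed, the presence and the degree of any given $u$ at the birth of $z$ are local too.

A ball of radius three is a clique of $G^6$, so it lies in a bag of any tree decomposition of $G^6$. One of width $\kappa$ can be found in time $t^{\mathcal O(1+\kappa)}$ (Arnborg et al., 1987).

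Take a product of $\mathcal O(t)$ non-negative local factors. Impose $d$ constraints, each prescribing a sum of $t$ local integers in $[0,t]$. Assign each term to a bag, and run the sum-product recursion (Lauritzen \& Spiegelhalter, 1988), indexing its tables by the labels of a bag and the $d$ partial sums. This computes the total weight of the labellings which satisfy the constraints, at cost $t^{\mathcal O(1+\kappa+d)}$. A backward pass samples a labelling in proportion to its weight. The number of zeros is one such constraint.

Put $m=\lceil\sqrt t\rceil$ and $b=2m+1$.

\emph{Step 3: the case $c\le b$.} Enumerate the vertices $z_1,\dots,z_c$, their labels, and one term of each sum $s_i$. There are $t^{\mathcal O(c)}$ choices. For each choice, all the factors are local, as is the condition that $z_i$ is isolated at birth. Step 2 therefore computes $\sum_x\mu_T(x)W(x)$. Its $n$th difference over $T=t^2,\dots,t^2+n$ is $Z$. The cost is $t^{\mathcal O(1+\kappa+c)}$.

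\emph{Step 4: a proposal for $c>b$.} Fix $T=t^2$. Let $U_i$ be the number of vertices present just before $z_i$ is born, and in that graph let
$$
D_i=\frac1t\sum_u\big\lfloor t\{1-\psi(d(u))\}\big\rfloor .
$$
Both $U_i$ and $D_i$ are non-decreasing in $i$ and lie in $[0,t]$, and $s_i\le U_i-D_i\le s_i+1$. Hence
\begin{equation}\label{e:hat}
\hat s_i:=m\big(\lceil U_i/m\rceil-\lfloor D_i/m\rfloor\big)\in[s_i,s_i+b].
\end{equation}
Define $\hat W(x)=A(x)s_1\prod_{i\ge2}\hat s_i$ and $\hat Z=\sum_x\mu_T(x)\hat W(x)$. We show how to compute $\hat Z$, and how to sample a labelling with probability $\hat W/\hat Z$.

Split $\{2,\dots,c\}$ into maximal intervals on which the pair $(\lceil U_i/m\rceil,\lfloor D_i/m\rfloor)$ is constant. There are at most $2m+1$ intervals. The \emph{signature} of $\tau$ lists $(i,z_i,\tau(z_i),U_i,tD_i)$ for $i=1$ and for both ends of each interval. It determines $\prod_{i\geq2}\hat s_i$.

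Enumerate the $t^{\mathcal O(m)}$ lists of this form in which the pair agrees at the two ends of each interval and differs between consecutive intervals. By monotonicity, $\tau$ has such a list as its signature if and only if it agrees with each entry of the list.

Fix the labels of the listed vertices. Agreement then means that these vertices are isolated at birth, and that $\mathcal O(m)$ sums of local integers take prescribed values. For each entry the sums are the number $i$ of isolated births so far, $U_i$ and $tD_i$. The remaining factor $s_1$ is a sum of at most $t$ local terms, which we enumerate as well.

Step 2 gives the total weight for each list and each term, and adding these gives $\hat Z$. To sample, choose a list and a term in proportion to their total weight, and run the backward pass. The cost is $t^{\mathcal O(1+\kappa+m)}$.

\emph{Step 5: importance sampling.} If $\hat Z=0$ then $Z=0$. Otherwise let $x$ be the history of a sampled labelling, and put
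$$
Y=\frac{\hat Z\,W(x)}{\mu_T(x)\hat W(x)} .
$$
By \eqref{e:hat}, $W\le\hat W$, so $\E Y=Z$. By \eqref{e:mu}, \eqref{e:hat} and Lemma \ref{l:shift},
$$
0\le Y\le e\sum_{x'}\hat W(x')\le BZ,\qquad B=\lceil e(2t^2)^b\rceil=t^{\mathcal O(\sqrt t)} .
$$
Hence $\E Y^2\le BZ^2$. The average of $NB$ independent copies of $Y$ has variance at most $Z^2/N$, at the stated cost.
\end{proof}

\section{Width of Networks from the Model}

\begin{proof}[Proof of Proposition \ref{p:width}]
Fix $\delta\in(0,1)$ and an integer $j\geq1$. Constants $C$ may depend on these, on the parameter and on the initial graph. Write $G_k$ for the graph with $k$ vertices and $\Delta_k$ for its maximum degree. Note that $\gamma\ge\pi p$.

\emph{Step 1: degrees.} Let $A\ge\max\{j,1/\delta\}$ and $f(d)=\prod_{i=0}^{j-1}(d+A+i)$, so that
$$
f(d+1)=\Big(1+\frac j{d+A}\Big)f(d)\le2f(d).
$$
A vertex of degree $d$ in $G_k$ gains an edge with probability at most $(\pi pd+1)/k\le(\gamma+\delta)(d+A)/k$. The degree of the new vertex exceeds that of its parent by at most one. So one step multiplies $\E\sum_vf(d(v))$ by at most $1+\{j(\gamma+\delta)+2\}/k$. With $b_k=2(\Delta_k+1)$, we obtain
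\begin{equation}\label{e:deg}
\E b_k^j\le Ck^{j(\gamma+\delta)+2}.
\end{equation}

\emph{Step 2: a potential.} Fix a time $s$ and a vertex $v$ of $G_s$. The \emph{clade} of $(v,s)$ consists of $v$ and the later vertices whose line of ancestors first meets $G_s$ at $v$. Let $S_k$ be its part in $G_k$, and let $\ell(u)\in\{0,1,\dots,\infty\}$ be the distance from $u$ to the complement of $S_k$.

Mapping a new vertex to its parent sends adjacent vertices to adjacent or equal vertices, and preserves membership of the clade. So a birth does not change $\ell$ on the old vertices, and $\ell(\text{child})\ge\ell(\text{parent})$.

Choose $\lambda\in(0,1]$ and then $\varepsilon\in(0,1)$ such that
$$
\lambda(\pi p+\varepsilon)+\pi(p+\varepsilon)^\lambda+\varepsilon^\lambda\le\gamma+\delta .
$$
With $\varepsilon^\infty=0$, define
$$
Y_k(u)=\sum_{y\in\nb(u)}\varepsilon^{\ell(y)},\qquad V_k=\sum_{u\in S_k}Y_k(u)^\lambda .
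$$
If $u\in S_k$ and $\ell(u)$ is finite, then $u$ has a neighbour $y$ with $\ell(y)=\ell(u)-1$. So $\varepsilon^{\ell(u)}\le\varepsilon Y_k(u)$ for all $u\in S_k$.

Condition on the process up to time $k$. An old vertex $u\in S_k$ gains a neighbour only from a child of $u$ or a child of a neighbour of $u$. The expected increase of $Y_k(u)$ is therefore at most $(\pi p+\varepsilon)Y_k(u)/k$. A child of $u\in S_k$ has $Y$-value with mean at most $(p+\varepsilon)Y_k(u)$ under the copying rule, and has $Y$-value at most $\varepsilon Y_k(u)$ under the other rule. By concavity of $y\mapsto y^\lambda$,
$$
\E[V_{k+1}-V_k\mid\mathcal F_k]\le\frac{\gamma+\delta}{k}V_k .
$$
A birth raises at most $\Delta_k+1$ old terms of $V_k$, each by at most one, and adds a term of size at most $\Delta_k+1$. Thus $0\le V_{k+1}-V_k\le b_k$. Also $V_s\le b_s$.

\emph{Step 3: moments.} Put $a=j(\gamma+2\delta)$. Then
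$$
\E[V_{k+1}^j-V_k^j\mid\mathcal F_k]\le\frac{j(\gamma+\delta)}kV_k(V_k+b_k)^{j-1}\le\frac akV_k^j+Cb_k^j .
$$
The last inequality follows by distinguishing whether or not $b_k$ is below a small fixed multiple of $V_k$. Iterating and using \eqref{e:deg},
$$
\E V_t^j\le C\sum_{k=s}^t(t/k)^a\,\E b_k^j\le Ct^{a+3}.
$$
There are at most $t^2$ clades. By Markov's inequality, all of them have $V_t\le t^{\gamma+3\delta}$, except with probability $Ct^{5-j\delta}$.

Let $\partial S$ be the set of vertices of a clade $S$ in $G_t$ with $\ell\le6$. Each has $Y_t^\lambda\ge\varepsilon^5$. So, on this event, $|\partial S|\le\varepsilon^{-5}t^{\gamma+3\delta}$ for all clades.

\emph{Step 4: the decomposition.} The distinct clades in $G_t$, together with the whole vertex set, form a rooted tree under inclusion. Its leaves are the singletons. Every internal node has two children, except that the root may have as many children as there are initial vertices.

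Give each leaf its own vertex as a bag. Give each internal node the union of $\partial S$ over its children $S$. If $u\in S'\subseteq S$ and $u\in\partial S$, then $u\in\partial S'$. So the bags containing $u$ form a path upwards from its leaf. Two vertices at distance at most $6$ both lie in the bag of the smallest node containing them.

This is a tree decomposition of $G_t^6$ of width at most $Ct^{\gamma+3\delta}$. As $\delta$ and $j$ are arbitrary, the bound on $\kappa$ follows. The bounds on the cost then follow from Proposition \ref{p:est}.
\end{proof}

\end{document}
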